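# Exact variable selection from marginal survival curves: the nonparametric Cox model under overlap and a short window of random censoring

Claude

*Autonomous unpublished manuscript*

## Introduction

The aim of this work is to find out how much of a survival model can be recovered by looking at one covariate at a time. Milito (2019) proposed marginal derivatives for two tasks in non-additive regression, variable selection and structure discovery, and left the theory for time-to-event data open. The obstacle is dependence. An irrelevant covariate inherits a marginal effect from the relevant ones, and the marginal effect of a relevant covariate can cancel. Existing guarantees for marginal selection exclude both events by assumption.

We replace those assumptions by overlap. We consider the Cox model with an unknown baseline hazard and a Lipschitz, non-additive log-risk. The log-risk depends on a few of $p$ bounded covariates, and possibly on bounded unobserved confounders. Their dependence is restricted only by a polynomial lower bound on the probability of small cubes. Censoring is conditionally independent and may depend on all these variables, except in one known time window, where it must be absent or completely at random. The window can be short.

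The signal of a covariate is measured by its two *profiles*: the largest and the smallest value of the log-risk when that covariate is held fixed. A profile is non-constant for every covariate with a non-constant additive effect. The same holds for every relevant covariate when the log-risk has a unique maximiser or minimiser.

In this setting we prove three results.

First, the joint law of a single covariate and the censored outcome determines both profiles, up to constants. An additive effect is therefore identified, whatever the correlations and the confounding.

Second, a marginal procedure selects exactly the relevant variables, provided that each has a non-constant profile. If the signals and the other constants are fixed, it succeeds when $\log p=o(n)$, with $O(np)$ operations after sorting the times. We also give explicit conditions for vanishing signals. The procedure separates linear from non-linear additive effects.

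Third, we establish limits. In the worst case, ranking by a marginal statistic cannot detect signals of order $(\log\log n/\log n)^2$, even in a linear Cox model with two relevant variables. Without the window, a relevant covariate can be independent of the censored outcome.

The main step is a stability theorem. It shows that the beginning of the plot of one cumulative hazard against another controls the extreme risks of the two groups, although the time scale is unknown and the tails are never observed.

Chapter 1 reviews earlier work, Chapter 2 presents the method, Chapter 3 contains the results and their proofs, and Chapter 4 concludes.

## Chapter 1. Variable selection problems in survival analysis

### 1.1 Screening and penalised selection

Zhao and Li (2012) extended the screening of Fan and Lv (2008) to the Cox model, assuming a lower bound on a marginal covariance. Gorst-Rasmussen and Scheike (2013) treated single-index hazards under partial orthogonality and restrictions on the design and the censoring.

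Song et al. (2014), Hong et al. (2018) and Liu et al. (2018) proposed model-free statistics, a line recently continued by Chen et al. (2026). These statistics measure marginal association. They give exact selection only if the relevant covariates are more strongly associated with the outcome than the others. The selection theorem of Milito (2019) for uncensored data needs the same kind of separation.

Penalised partial likelihood allows correlated covariates (Bradic et al., 2011; Huang et al., 2013), but it assumes a linear log-risk with no omitted variable.

### 1.2 Identification with unobserved heterogeneity

In a marginal analysis, the other covariates act as a frailty. Elbers and Ridder (1982) and Heckman and Singer (1984) identified the Cox model with a frailty that is independent of the covariates. Honoré (1993) allowed dependence by using several spells per subject. The use of the analyticity of Laplace transforms comes from this literature. So does the observation that late survivors have frailties near the bottom of the support (Abbring and van den Berg, 2007).

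The idea that extreme outcomes escape confounding appears in D'Haultfœuille and Maurel (2013). The closest work to ours is Wang and Miao (2024), who identified causal effects from extreme conditional quantiles under an additive, light-tailed error. Ben-Moshe and Genesove (2026) identified a frontier from conditional suprema, and used a constraint on the mass near the frontier similar to ours. Both identification arguments use the extremes of the outcome on a known scale. With finite follow-up and an unknown baseline, neither the extremes nor the scale is available.

Logarithmic rates are familiar in endpoint deconvolution (Goldenshluger and Tsybakov, 2004; Brunel et al., 2021). We also use two standard techniques: continuation along a chain of discs (see Trefethen, 2020) and lower bounds by moment matching (see Wu and Yang, 2020).

## Chapter 2. Screening by marginal cumulative hazards

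### 2.1 Introduction of the method

Let $X\in[0,1]^p$, with $p\ge2$, and let $U$ be a possibly empty vector of unobserved variables. Let $M_*$ be the set of relevant covariates, and put $V=(X_{M_*},U)\in[0,1]^d$. The survival time $T$ satisfies

$$P(T>t\mid X,U)=\exp\{-\Lambda(t)\,\theta\},\qquad \theta=e^{m(V)}. \tag{2.1}$$

Both $\Lambda$ and $m$ are unknown, and we normalise $\min m=0$. Equivalently, $\log\Lambda(T)=-m(V)+\varepsilon$ with an extreme value error. This is model (7.3) of Milito (2019) with an unknown transformation.

We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(T,C)$, $\delta=\mathbb I(T\le C)$ and $C$ is the censoring time.

For $j\in M_*$, the centred profiles are

$$D_j^-(x)=\min_{\xi:\,\xi_j=x}m(\xi)-\min m,\qquad D_j^+(x)=\max m-\max_{\xi:\,\xi_j=x}m(\xi).$$

For $j\notin M_*$ we put $D_j^\pm\equiv0$. The signal of $X_j$ is

$$\Delta_j=\max\{\|D_j^-\|_\infty,\|D_j^+\|_\infty\}.$$

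We say that $X_j$ is *additive* if $m$ is the sum of $m_j(x_j)$ and a function of its other arguments. In that case

$$D_j^-=m_j-\min m_j,\qquad D_j^+=\max m_j-m_j. \tag{2.2}$$

The derivative of the profile is then the true partial derivative. For the marginal regression function, this property generally fails when the covariates are dependent.

### 2.2 The marginal curves

Fix a window $(t_0,t_1]$, a covariate $j$ and a closed interval $I\subset[0,1]$ of positive length. Define

$$R_I(t)=P(Z\ge t,X_j\in I),\qquad F_I(t)=P(Z\le t,\delta=1,X_j\in I),$$

$$A_I(t)=\int_{(t_0,t]}\frac{dF_I}{R_I}.$$

Replacing probabilities by frequencies gives the Nelson–Aalen estimator $\widehat A_I$. Let $\nu_I$ be the law of $\theta$ given $\{Z>t_0,X_j\in I\}$. We drop the index $I$ when $I=[0,1]$.

For a probability measure $\nu$ with compact support in $[1,\infty)$, let $\theta^-(\nu)$ and $\theta^+(\nu)$ be the endpoints of the support. Put

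$$H_\nu(y)=-\log\int e^{-y\theta}\,\nu(d\theta),\qquad y\in\mathbb R.$$

The derivative $H_\nu'(y)$ is the mean of $\theta$ under the tilted law proportional to $e^{-y\theta}\nu(d\theta)$. It is nonincreasing and lies between $\theta^-(\nu)$ and $\theta^+(\nu)$. So $H_\nu$ is a real-analytic bijection of $\mathbb R$ with a real-analytic inverse.

To a pair $(\nu_0,\nu_1)$ we associate a curve and two numbers:

$$\Phi=H_{\nu_1}\circ H_{\nu_0}^{-1},\qquad \ell^-=\log\frac{\theta^-(\nu_1)}{\theta^-(\nu_0)},\qquad \ell^+=\log\frac{\theta^+(\nu_0)}{\theta^+(\nu_1)}.$$

The pair is *flat* if $\ell^-=\ell^+=0$.

We shall see that the plot of $A_I$ against $A$, the diagnostic plot of Andersen (1982), is an arc of the curve $\Phi$ of the pair $(\nu,\nu_I)$. Its observed slope is the marginal hazard ratio, which is confounded. Its slopes at $\pm\infty$ are not.

### 2.3 The proposed procedure

The procedure uses bounds $B$ and $a$ from the assumptions of Chapter 3, a tolerance $\eta$, and a width $h\le1/2$ such that $1/h$ is an integer. Put

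$$q=h^a,\qquad r=Be^Bh.$$

Let $\mathcal P$ be the set of probability measures on $[1,e^B]$ that give mass at least $q$ to each of $[\theta^-,\theta^-+r]$ and $[\theta^+-r,\theta^+]$.

For each $j$, divide $[0,1]$ into closed slices $I$ of length $h$. A pair in $\mathcal P^2$ *fits* the slice $I$ if its curve satisfies

$$\sup_{t_0<t\le t_1}\big|\widehat A_I(t)-\Phi\{\widehat A(t)\}\big|\le\eta.$$

For $x\in I$, let $\widehat D_j^\pm(x)$ be the values $\ell^\pm$ of any pair that fits $I$, or zero if none does.

### 2.4 From screening to variable selection

We do not need to choose how many covariates to retain. The selected set is

$$\widehat M=\{j:\text{ some slice of }X_j\text{ is fitted by no flat pair}\}.$$

The decision on $X_j$ uses only the observations of $(X_j,Z,\delta)$.

For structure discovery, let $\tau$ be the error bound of Theorem 2 below. A selected covariate is labelled *interacting* if the oscillation of $\widehat D_j^-+\widehat D_j^+$ exceeds $4\tau$. Otherwise it is labelled *linear* if $\widehat D_j^-$ is uniformly within $\tau$ of an affine function, and *non-linear* if it is not.

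## Chapter 3. Theoretical results

We use the following conditions. When $j\in M_*$, the vector $(V,X_j)$ is understood to be $V$.

**(A1)** $|m(\xi)-m(\xi')|\le B\|\xi-\xi'\|_\infty$, where $0<B\le B_0$.

**(A2)** There is $a\ge1$ such that, for every $j$ and every cube $Q$ of side $l\le1/2$ in the domain of $(V,X_j)$,
$$P\{Z\ge t_1,\ (V,X_j)\in Q\}\ge l^a .$$

**(A3)** $T$ and $C$ are independent given $(X,U)$. Moreover, for some function $G$,
$$P(C\ge t\mid X,U)=P(C>t_0\mid X,U)\,G(t),\qquad t_0<t\le t_1 .$$

**(A4)** $\Lambda$ is continuous and $A(t_1)\ge\omega>0$.

Condition (A1) implies $1\le\theta\le e^B$.

Condition (A2) is the overlap assumption. It places no restriction on the dependence among irrelevant covariates. Suppose that $P(Z\ge t_1\mid X,U)$ is bounded away from zero. Then (A2) holds if the densities of the vectors $(V,X_j)$ are bounded away from zero.

It also holds for uniform margins joined by a Gaussian copula whose correlation matrix has smallest eigenvalue at least $\lambda>0$. Indeed, the reverse Hölder inequality of Chen et al. (2015, Theorem 1) gives $E\prod_i f_i\ge\prod_i(Ef_i^\lambda)^{1/\lambda}$ for nonnegative functions $f_i$ of the single coordinates. A cube therefore has probability at least $l^{(d+1)/\lambda}$.

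Condition (A3) restricts the dependence of $C$ on the covariates only inside the window. It covers independent censoring, a guaranteed minimum follow-up, and covariate-dependent dropout at scheduled visits. Condition (A4) says that some failures occur in the window.

Throughout, we write

$$\Gamma=e^{B_0},\qquad b=e^B-1,\qquad \beta=\min(1,B\omega).$$

For measures on $[1,e^B]$ we have $1\le H_\nu'\le\Gamma$. Hence $\Phi(0)=0$ and $1/\Gamma\le\Phi'\le\Gamma$ on $\mathbb R$. We write $D(v,\rho)$ for the open complex disc with centre $v$ and radius $\rho$.

### Identification of the profiles

**Lemma 1.** *Under (A1)–(A4), let $I$ be a slice of $X_j$ and let $\Phi$ be the curve of $(\nu,\nu_I)$. Then $A_I(t)=\Phi\{A(t)\}$ on the window. Moreover, $(\nu,\nu_I)\in\mathcal P^2$, and for this pair $\ell^\pm=\min_{x\in I}D_j^\pm(x)$.*

*Proof.* Put $y=\Lambda(t)-\Lambda(t_0)$ and $\pi_I=P(Z>t_0,X_j\in I)$. By (2.1) and (A3), on the window,

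$$R_I(t)=G(t)\pi_I\int e^{-y\theta}\nu_I(d\theta),\qquad dF_I(t)=G(t)\pi_I\int\theta e^{-y\theta}\nu_I(d\theta)\,d\Lambda(t).$$

Dividing and integrating gives $A_I(t)=H_{\nu_I}(y)$. In the same way $A(t)=H_\nu(y)$, and the first claim follows.

By (A2), the support of $\nu_I$ is the range of $e^m$ on $\{x_j\in I\}$. This gives the values of $\ell^\pm$.

Finally, take a cube of side $h$, with $j$-th side $I$, that contains a minimiser of $m$ on $\{x_j\in I\}$. On this cube $\theta\le\theta^-(\nu_I)+r$ by (A1). Its conditional probability is at least $q$ by (A2). The upper endpoint and the measure $\nu$ are treated in the same way. □

**Lemma 2.** *For a measure in $\mathcal P$ and $y\ge0$, both $H(y)-\theta^-y$ and $\theta^+y+H(-y)$ lie in $[0,\,ry+\log(1/q)]$. For a pair in $\mathcal P^2$ and $v\ge v_*:=r^{-1}\log(1/q)$,*

$$\Big|\log\frac{\Phi(v)}{v}-\ell^-\Big|\le2\Gamma r,\qquad\Big|\log\frac{\Phi(-v)}{-v}+\ell^+\Big|\le2\Gamma r .$$

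*Proof.* The first claim follows from

$$qe^{-y(\theta^-+r)}\le\int e^{-y\theta}d\nu\le e^{-y\theta^-}$$

and the analogous bounds for $\int e^{y\theta}d\nu$.

Let $y=H_{\nu_0}^{-1}(v)\in[v/\Gamma,v]$. Then $ry+\log(1/q)\le2rv\le2\Gamma ry$. So, for $i=0,1$,

$$0\le\log\{H_{\nu_i}(y)/y\}-\log\theta^-(\nu_i)\le2\Gamma r.$$

Subtracting the two bounds gives the first inequality. The second is obtained in the same way, using $-H_{\nu_i}(-y)/y\ge1$. □

**Theorem 1.** *Let $m$ be continuous, and assume (A3) and (A4). Suppose that the probabilities in (A2) are positive, with no lower bound required. Then the law of $(X_j,Z,\delta)$ determines $D_j^-$ and $D_j^+$.*

*Conversely, if $j\in M_*$ and $\Delta_j=0$, there is a law of $V$ with full support under which $X_j$ is independent of $T$.*

*Proof.* The identity $A_I=\Phi(A)$ and the values of $\ell^\pm$ in Lemma 1 need only the present assumptions. So the law determines $\Phi$ on $[0,\omega]$, and hence on $\mathbb R$ by analyticity.

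The proof of Lemma 2 applies with any $r>0$, with $\Gamma=e^{\max m}$, and with $q>0$ the smallest of the four endpoint masses. Therefore $\Phi(v)/v\to e^{\ell^-}$ as $v\to\infty$, and $\Phi(v)/v\to e^{-\ell^+}$ as $v\to-\infty$. Shrinking $I$ to a point gives the profiles, which are continuous.

For the converse, take a countable dense subset of $[0,1]^d$. Let $\mathcal X$ be the set of its $j$-th coordinates and $\mathcal W$ the set of its values under $m$. Since $\Delta_j=0$, the function $m$ takes all its values on every section $\{\xi_j=x\}$. So each cell $\{\xi_j=x,\ m=w\}$, with $(x,w)\in\mathcal X\times\mathcal W$, is non-empty.

Give the cells positive probabilities of product form. Spread the mass of each cell over the points of the dense set that it contains, or put it on an arbitrary point if there are none. This law has full support, and under it $X_j$ is independent of $m(V)$, hence of $T$. □

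**Remark.** Identification extends to other transformation models. Suppose that

$$P(T>t\mid X,U)=\exp[-\mathcal A\{g(t)+m(V)\}].$$

Here $g$ is unknown, continuous and increasing. The function $\mathcal A$ is known and real-analytic, with $\mathcal A'>0$ and $\mathcal A'(y)\to\infty$ as $y\to\infty$. Normal errors are included.

Then $A_I=H_I\circ g$, where $H_I(y)=\text{const}-\log\int e^{-\mathcal A(y+w)}\mu_I(dw)$ and $\mu_I$ has the range of $m$ on the slice as its support. Bounding the integral as in Lemma 2 shows that $\mathcal A^{-1}\{H_I(y)\}-y$ tends to the lower endpoint of $\mu_I$. The curve $\Phi=H_I\circ H^{-1}$ is analytic on $(0,\infty)$, and

$$\mathcal A^{-1}\{\Phi(v)\}-\mathcal A^{-1}(v)\to\min_I D_j^-.$$

So $D_j^-$ is identified. The rates below concern model (2.1) only.

### Stability of the continuation

To use Theorem 1 for all $p$ covariates, we need a uniform and quantitative version of it. The curves $\Phi$ can have complex singularities, so we first locate discs that are free of them.

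For a measure on $[1,e^B]$, put $\sigma(y)=H'(y)-\theta^-$. This function is nonincreasing, with values in $[0,b]$. For a pair, put

$$S(v)=(\sigma_0+\sigma_1)\{H_{\nu_0}^{-1}(v)\},$$

which is also nonincreasing.

**Lemma 3.** *Let $v\in\mathbb R$ and $\rho>0$ satisfy $10\Gamma\rho\,S(v-2\Gamma\rho)\le1$. Then $\Phi$ extends holomorphically to $D(v,\rho)$, and $|\Phi'-1|\le5b$ there.*

*Proof.* First consider a single measure and a point $z=y+iu$ with $5\Gamma|u|\sigma(y)\le1$. Let $E_y$ be expectation under the tilted law at $y$, and put $\chi=e^{-iu(\theta-\theta^-)}$. Since $E_y(\theta-\theta^-)=\sigma(y)$,

$$|E_y\chi-1|\le\tfrac15,\qquad|E_y(\theta\chi)-E_y\theta|\le\tfrac15\le\tfrac15E_y\theta .$$

So the Laplace transform does not vanish at $z$. Moreover, $H'(z)=E_y(\theta\chi)/E_y\chi$ satisfies $|H'(z)/E_y\theta-1|\le1/2$. It follows that

$$\operatorname{Re}H'(z)\ge\tfrac12,\qquad|H'(z)-1|=\frac{|E_y\{(\theta-1)\chi\}|}{|E_y\chi|}\le\tfrac54b. \tag{3.1}$$

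Now let $y_0=H_{\nu_0}^{-1}(v)$. Since $H_{\nu_0}(y_0-2\rho)\ge v-2\Gamma\rho$, the hypothesis gives (3.1) for both measures throughout $D(y_0,2\rho)$.

This disc is convex, so on it $|H_{\nu_0}(z)-H_{\nu_0}(z')|\ge|z-z'|/2$. Hence $H_{\nu_0}$ is injective there, and its image contains $D(v,\rho)$. Thus $\Phi$ extends to $D(v,\rho)$, with

$$|\Phi'-1|=\frac{|H_{\nu_1}'-H_{\nu_0}'|}{|H_{\nu_0}'|}\le5b. \qquad\square$$

We shall use Bernstein's inequality. If a polynomial of degree at most $k$ is bounded by one on $[-1,1]$, its modulus at $x\in\mathbb C$ is at most $|x+\sqrt{x^2-1}|^k\le(2|x|+1)^k$, where the root giving the larger modulus is taken.

**Lemma 4.** *Let $f$ be holomorphic with $|f|\le1$ on $D(0,1)$. Suppose that $|f|\le u^k$ on $[0,u]$, where $0<u\le1/16$ and $k\ge1$ is an integer. Then $|f|\le5\cdot2^{-k}$ on $D(0,1/16)$.*

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $k-1$. Cauchy's estimates give $|f(z)-P(z)|\le2|z|^k$ for $|z|\le1/2$. So $|P|\le3u^k$ on $[0,u]$. For $|z|\le1/16$, Bernstein's inequality gives

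$$|P(z)|\le3u^k(4|z|/u+3)^k\le3(7/16)^k.$$

Adding the remainder completes the proof. □

The next proposition is the central result. Its proof rests on the fact that the reciprocal radius of the discs in Lemma 3 is governed by $\sigma$, and the integral of $\sigma$ is bounded by the logarithm of the endpoint mass. So few discs are needed to reach the distant point $v_*$.

**Proposition 1.** *There is a constant $c$, depending only on $B_0$, with the following property. Put $K=h^{-ca}$. If two pairs in $\mathcal P^2$ have curves such that*

$$\sup_{0\le v\le\omega}|\Phi(v)-\widetilde\Phi(v)|\le2(\beta/2)^K,$$

*then $|\ell^--\widetilde\ell^{\,-}|$ and $|\ell^+-\widetilde\ell^{\,+}|$ are at most $24\Gamma^2Bh$.*

*Proof.* Put $\Psi=\Phi-\widetilde\Phi$, and now let $S\le4b$ denote the sum of the functions $S$ of the two pairs. Put $L=h^{-1}\log(1/q)$. Then $1\le L\le q^{-2}$, and $v_*\le L/b$ because $b\le Be^B$.

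*Step 1: the discs.* For $v\ge0$ define the nondecreasing function

$$\rho(v)=\frac1{40\Gamma}\max\Big[\frac1b,\ \min\Big\{v,\frac1{S(v/2)}\Big\}\Big].$$

The hypothesis of Lemma 3 holds for both pairs with $\rho=\rho(v)$. If the maximum equals $1/b$, this follows from $S\le4b$. Otherwise it follows from $v-2\Gamma\rho(v)\ge v/2$.

So $\Psi$ is holomorphic on each disc $D(v,\rho(v))$, with $|\Psi'|\le10b$. The extensions agree on overlaps, because they agree on the real line. For $v\le v_*$ the radii are at most $L/b$. Since $\Psi(0)=0$, we obtain $|\Psi|\le20L$ on all these discs. Put $f=\Psi/(20L)$.

*Step 2: the chain.* Start from $v_0=0$ and $\rho_0=\rho(0)/2$, and define

$$v_{i+1}=v_i+\rho_i/4,\qquad\rho_{i+1}=\min\{2\rho_i,\rho(v_{i+1})\}.$$

The radii are nondecreasing. Let $J$ be the first index such that $v_J+\rho_J/4\ge v_*$, and let $\epsilon_i$ be the supremum of $|f|$ on $D(v_i,\rho_i/8)$.

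Apply Hadamard's three-circle theorem with radii $\rho_i/8$, $\rho_i/2$ and $\rho_i$. It gives $|f|\le\epsilon_i^{1/3}$ on $D(v_i,\rho_i/2)$. For $i<J$ this disc contains $D(v_{i+1},\rho_{i+1}/8)$, and for $i=J$ it contains $v_*$. Therefore

$$|f(v_*)|\le\epsilon_0^{\,3^{-(J+1)}}. \tag{3.8}$$

*Step 3: the length of the chain.* The ratio of the last radius to the first is at most $2L$. So at most $\log_2(2L)$ steps double the radius.

At every other step $\rho(v_{i+1})<2\rho_i$, and so $\int_{v_i}^{v_{i+1}}dv/\rho(v)\ge1/8$. On the other hand,

$$\int_0^{v_*}\frac{dv}{\rho(v)}\le40\Gamma\int_0^{v_*}\Big[\min\Big(b,\frac1v\Big)+S\Big(\frac v2\Big)\Big]dv\le40\Gamma\Big[1+\log L+2\int_0^{v_*}S(v)\,dv\Big].$$

Consider any of the four terms of $S$, and substitute $v=H_{\nu_0}(y)$ for the corresponding pair. By Lemma 2, its integral is at most

$$\Gamma\int_0^{v_*}\sigma(y)\,dy=\Gamma\{H(v_*)-\theta^-v_*\}\le2\Gamma\log(1/q).$$

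Since $L\le q^{-2}$ and $q\le1/2$, we conclude that $J+1\le c_1\log(1/q)$, where $c_1$ depends only on $B_0$.

*Step 4: the first disc.* Let $k=3+\lceil3^{J+1}\log_2(1/h)\rceil$. By Step 3, we can choose $c$ so that $K=q^{-c}\ge4k+1$.

Put $u=\min\{\omega/\rho(0),1/16\}$. Since $\omega/\rho(0)=40\Gamma b\omega\ge\beta$, we have $u\ge(\beta/2)^4$. The hypothesis therefore gives $|f|\le(\beta/2)^{4k}\le u^k$ on $[0,u\rho(0)]$.

Lemma 4, applied to $z\mapsto f\{\rho(0)z\}$, yields $\epsilon_0\le5\cdot2^{-k}$. By (3.8), $|f(v_*)|\le h$. Equivalently,

$$|\Psi(v_*)|\le20\log(1/q)=20rv_*.$$

Both $\Phi(v_*)$ and $\widetilde\Phi(v_*)$ are at least $v_*/\Gamma$, so their logarithms differ by at most $20\Gamma r$. Lemma 2 then gives

$$|\ell^--\widetilde\ell^{\,-}|\le24\Gamma r\le24\Gamma^2Bh.$$

*Step 5: the upper endpoints.* Replace $H(y)$ by $-H(-y)$, and hence $\Phi(v)$ by $-\Phi(-v)$. Replace $\sigma(y)$ by $\theta^+-H'(-y)$, which is again nonincreasing with values in $[0,b]$.

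Lemma 3 holds with $\chi=e^{iu(\theta-\theta^+)}$. The integral in Step 3 is bounded by the second quantity in Lemma 2. The first disc is symmetric about zero, so the bound on $\epsilon_0$ is the one already obtained, with $k$ computed from the longer of the two chains. The same argument then bounds $|\ell^+-\widetilde\ell^{\,+}|$. □

### Selection property and structure discovery

**Lemma 5.** *Assume (A2), and let $0<\epsilon\le q/2$. With probability at least $1-(8p/h)\exp(-2n\epsilon^2)$,*

$$\sup_{t_0<t\le t_1}|\widehat A_I(t)-A_I(t)|\le4\epsilon/q^2$$

*for all slices of all covariates, and for $I=[0,1]$.*

*Proof.* An empirical distribution function deviates uniformly by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ (Massart, 1990). Apply this bound to $Z$, redefined as $-\infty$ or $+\infty$ outside the relevant event. With the stated probability, all the $2(p/h+1)$ functions $\widehat R_I-R_I$ and $\widehat F_I-F_I$ are then bounded by $\epsilon$.

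On the window, $R_I\ge q$ by (A2). So $|1/\widehat R_I-1/R_I|\le2\epsilon/q^2$.

The function $1/R_I$ is nondecreasing and at most $1/q$, so its level sets are intervals. The signed measure $\widehat F_I-F_I$ has absolute value at most $2\epsilon$ on every interval. Hence $|\int R_I^{-1}\,d(\widehat F_I-F_I)|\le2\epsilon/q$. Adding the two bounds gives the result. □

**Theorem 2.** *Assume (A1)–(A4). There is a constant $c$, depending only on $B_0$, with the following property. Put $K=h^{-ca}$ and $\tau=cBh$, and let $0<\eta\le(\beta/2)^K$. Then, with probability at least $1-p\exp(-n\eta^3)$,*

$$\max_{1\le j\le p}\|\widehat D_j^\pm-D_j^\pm\|_\infty\le\tau\qquad\text{and}\qquad\{j:\Delta_j>\tau\}\subset\widehat M\subset M_*.$$

*In particular, on this event $\widehat M=M_*$ whenever $\min_{j\in M_*}\Delta_j>\tau$.*

*Proof.* We may suppose that $p\exp(-n\eta^3)<1$, so that $n\eta^3\ge\log2$. Apply Lemma 5 with $\epsilon=\eta q^2/(16\Gamma)$.

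Since $1/\eta\ge2^K$ and $K=q^{-c}$, for $c$ large we have

$$\frac{q^4}{128\,\Gamma^2\eta}\ge1+\log_2(8/h).$$

The failure probability is therefore at most $p\exp(-n\eta^3)$. Outside that event, all the Nelson–Aalen errors are at most $\eta/(4\Gamma)$.

Fix a covariate and a slice. By Lemma 1 and the bound $\Phi'\le\Gamma$, the true pair belongs to $\mathcal P^2$ and fits with error at most $\eta/2$. If $j\notin M_*$, this pair is flat. Hence $\widehat M\subset M_*$.

Now let $\widetilde\Phi$ be the curve of any pair that fits. On the window,

$$|\widetilde\Phi(A)-\Phi(A)|\le\Gamma|A-\widehat A|+|\widetilde\Phi(\widehat A)-\widehat A_I|+|\widehat A_I-A_I|\le2\eta.$$

By (A4), the values of $A$ cover $(0,\omega]$. Proposition 1 and Lemma 1 then give

$$|\widetilde\ell^{\,\pm}-\min_ID_j^\pm|\le24\Gamma^2Bh.$$

The profiles are $B$-Lipschitz. So, for $c\ge25\Gamma^2$, we have $|\widetilde\ell^{\,\pm}-D_j^\pm(x)|\le\tau$ for all $x\in I$. This proves the uniform bound.

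If $\Delta_j>\tau$, the same inequality shows that no flat pair fits a slice where $\Delta_j$ is attained. Hence $j\in\widehat M$. □

**Corollary 1.** *Assume (A1)–(A4) with $B_0$, $a$ and $\omega$ fixed, and put $\Delta=\min_{j\in M_*}\Delta_j$. For suitable $h$ and $\eta$, we have $P(\widehat M=M_*)\to1$ in each of the following cases.*

*(i) $B$ is fixed, $\Delta$ is bounded away from zero, and $\log p=o(n)$.*

*(ii) $B$ is fixed, $N=n/\log p\to\infty$, and $\Delta\ge c'(\log N)^{-1/(ca)}$, where $c'$ is a large enough constant.*

*(iii) $B=n^{-\kappa}$ with $\kappa>0$, the ratio $\Delta/B$ is bounded away from zero, and $\log p=o(n^{1-3K\kappa})$. Here $K$ depends only on $B_0$, $a$ and the lower bound on $\Delta/B$.*

*Proof.* In (i) and (iii), fix $h$ so that $\tau<\Delta$, and take $\eta=(\beta/2)^K$. In (ii), take $\eta=N^{-1/4}$ and the smallest admissible $h$ such that $h^{-ca}\log(2/\beta)\le(\log N)/4$. In all cases $p\exp(-n\eta^3)\to0$. □

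**Remark.** In case (i), the cost is linear in $np$. The curves are $\Gamma$-Lipschitz, and $\widehat A\le1+\log(1/q)$ on the event of Theorem 2. So a finite set of pairs approximates every pair within $\eta/2$ on this range, and a finite set of flat pairs does the same for the flat ones.

The true pair fits within $\eta/2$, so the proof is unchanged if we search only these two sets. Their size does not depend on $n$ or $p$. After the times are sorted, the procedure needs $O(np)$ operations.

**Corollary 2.** *On the event of Theorem 2, the following statements hold.*

*(i) An additive covariate is never labelled interacting, and $\widehat D_j^-$ is uniformly within $\tau$ of $m_j-\min m_j$.*

*(ii) An additive covariate with affine $m_j$ and $\Delta_j>\tau$ is labelled linear.*

*(iii) An additive covariate whose $m_j$ is at uniform distance more than $2\tau$ from every affine function is labelled non-linear.*

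*(iv) A covariate for which $D_j^-+D_j^+$ has oscillation larger than $8\tau$ is labelled interacting.*

*Proof.* In (ii)–(iv) we have $\Delta_j>\tau$, so the covariate is selected. By (2.2), $D_j^-+D_j^+$ is constant for an additive covariate. Its estimate has uniform error at most $2\tau$, so the error in the oscillation is at most $4\tau$. All the claims now follow from (2.2) and the triangle inequality. □

### Limits of marginal procedures

By a *marginal ranking* we mean a rule that orders the covariates by a common statistic of the $n$ observations of $(X_j,Z,\delta)$, with ties broken at random.

**Theorem 3.** *Let $0<B\le1$, $0<\omega\le1$ and $p\ge3$, and let $k\ge1$ be an integer. Consider model (2.1) without unobserved variables, with*

$$\Lambda(t)=t,\qquad m=\Delta X_1+\frac B2X_2,\qquad\Delta=\frac B{48(k+1)^2}.$$

*There is a design, in which the density of $(X_1,X_2)$ lies between $1/4$ and $3$, with the following properties.*

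*(i) If $C\equiv\omega$, then (A1)–(A4) hold with $t_0=0$, $t_1=\omega$ and $a=10$. Every marginal ranking puts $X_1$ among its first $p^*$ covariates with probability at most*

$$\frac{p^*}{p-1}+\frac{6n(2B\omega)^k}{k!}.$$

*(ii) Suppose instead that $C$ is exponential with rate $3-\theta$ and independent of $T$ given $X$. Then all the assumptions hold except the second part of (A3), and $X_1$ is independent of $(Z,\delta)$.*

*Proof.* Let $X_1,X_3,\dots,X_p$ be independent and uniform. We construct $X_2$ given $X_1=x$, independently of the other covariates.

Put $b_1=e^{B/2}-1$, $\gamma=e^{\Delta x}$ and $\zeta=(e^{BX_2/2}-1)/b_1\in[0,1]$. Then

$$\zeta=\varphi\Big(\frac{\theta-1}{b_1}\Big),\qquad\text{where}\quad\varphi(u)=\frac{u-(\gamma-1)/b_1}{\gamma}.$$

With $\varrho=3\Delta/B=\{4(k+1)\}^{-2}$, we have $-\varrho\le\varphi(0)\le0$ and $1-\varrho\le\varphi(1)\le1$.

Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Give $\zeta$ the conditional density

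$$g_x(\zeta)=\sum_{l=0}^kL_l(\zeta)\int_0^1L_l\{\varphi(u)\}\,du.$$

We check that this is a density. For $l\ge1$, the integral equals $\gamma\big(\int_{\varphi(0)}^0L_l-\int_{\varphi(1)}^1L_l\big)$. We have $|L_l|\le\sqrt{2l+1}$ on $[0,1]$, and Bernstein's inequality gives $|L_l|\le\sqrt{2l+1}\,e^{2l\sqrt\varrho}$ on $[-\varrho,0]$. Since $\gamma\le2$,

$$|g_x-1|\le4\varrho(k+1)^2e^{2k\sqrt\varrho}\le\tfrac14e^{1/2}<\tfrac12 .$$

Also $\int g_x=1$. The derivative of $\zeta$ with respect to $X_2$ lies in $[e^{-1/2},e^{1/2}]$, which gives the stated bounds on the density of $(X_1,X_2)$.

For every polynomial $P$ of degree at most $k$, we have $\int Pg_x=\int P\circ\varphi$. So, given $X_1=x$, the variable $(\theta-1)/b_1$ has the first $k$ moments of the uniform law. In particular, the first $k$ conditional moments of $\theta$ do not depend on $x$.

In both (i) and (ii), $P(Z\ge\omega\mid X)\ge e^{-3}$. A cube of side $l\le1/2$ therefore has probability at least $e^{-3}l^3/4\ge l^{10}$ in (A2). Conditions (A1) and (A4) are immediate.

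For (i), the conditional density of an observed failure at $t\le\omega$ is

$$e^{-t}E\{\theta e^{-t(\theta-1)}\mid X_1=x\}.$$

Expand the inner exponential to degree $k-1$. The polynomial part contributes an amount that does not depend on $x$. Since $0\le\theta-1\le2B$, the remainder contributes at most $e(2B\omega)^k/k!$ in absolute value. So any two conditional laws of $(Z,\delta)$ are within $6(2B\omega)^k/k!$ in total variation.

Replacing the column of $X_1$ by an independent uniform column thus changes the joint law of $(X_1,X_3,\dots,X_p,Z,\delta)$ in the sample by at most $6n(2B\omega)^k/k!$. After the replacement, these $p-1$ columns are exchangeable. Each of them is among the first $p^*$ with probability at most $p^*/(p-1)$.

For (ii), the two rates add up to $3$. So $Z$ is exponential and independent of $(X,\delta)$. Moreover, $P(\delta=1\mid X_1)=E(\theta\mid X_1)/3$ is constant. □

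Take $B=\omega=1$ and $k=\lceil2\log n/\log\log n\rceil$ in (i). Then a signal of order $(\log\log n/\log n)^2$ is ranked asymptotically no better than pure noise.

More generally, if $k\ge12$ and $n\le(2/\beta)^k$, the bound in (i) is at most $p^*/(p-1)+1/4$. So a marginal ranking that retains a vanishing fraction of the covariates needs

$$\log n\gtrsim(B/\Delta)^{1/2}\log(2/\beta).$$

By Theorem 2, our procedure succeeds when

$$\log(n/\log p)\gtrsim(c'B/\Delta)^{ca}\log(2/\beta),$$

where $c'$ depends only on $B_0$. The two conditions have the same form and differ in the exponent of $B/\Delta$.

## Chapter 4. Conclusions

In the nonparametric Cox model, overlap and one window of random censoring can replace the marginal signal and partial orthogonality conditions of survival screening. Under (A1)–(A4), marginal curves select exactly the relevant variables, provided that their profiles vary enough. They also recover additive effects and their type, even when some confounders are unobserved. For this model and a different marginal statistic, this answers the questions on survival screening and structure discovery raised by Milito (2019).

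Theorem 1 shows that overlap alone cannot reveal a variable with constant profiles. Theorem 3 shows that the window cannot be dispensed with, and that logarithmic rates are unavoidable for marginal rankings in the worst case.

Some limitations remain. The exponents in the upper and lower bounds do not match, and we do not know whether the upper one must depend on $a$. Our bound lets $a$, and with it the number of relevant variables, grow only like $\log\log(n/\log p)$. Interactions that leave $D_j^-+D_j^+$ constant are not labelled as such. Finally, the constants are very large and we report no simulations, so the results describe what marginal data can reveal and do not yet give a procedure for moderate samples.

## Bibliography

Abbring, J. H. and van den Berg, G. J. (2007). The unobserved heterogeneity distribution in duration analysis. *Biometrika*, 94:87–99.

Andersen, P. K. (1982). Testing goodness of fit of Cox's regression and life model. *Biometrics*, 38:67–77.

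Ben-Moshe, D. and Genesove, D. (2026). Assignment at the frontier: identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.

Bradic, J., Fan, J., and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Annals of Statistics*, 39:3092–3120.

Brunel, V.-E., Klusowski, J. M., and Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli*, 27:772–793.

Chen, S., Peng, H., and Zhou, M. (2026). Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. arXiv:2603.27085.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689.

D'Haultfœuille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory*, 29:213–224.

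Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Review of Economic Studies*, 49:403–409.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B*, 70:849–911.

Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters*, 68:39–49.

Gorst-Rasmussen, A. and Scheike, T. (2013). Independent screening for single-index hazard rate models with ultrahigh dimensional features. *Journal of the Royal Statistical Society B*, 75:217–245.

Heckman, J. and Singer, B. (1984). The identifiability of the proportional hazard model. *Review of Economic Studies*, 51:231–241.

Hong, H. G., Chen, X., Christiani, D. C., and Li, Y. (2018). Integrated powered density: screening ultrahigh dimensional covariates with survival outcomes. *Biometrics*, 74:421–429.

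Honoré, B. E. (1993). Identification results for duration models with multiple spells. *Review of Economic Studies*, 60:241–246.

Huang, J., Sun, T., Ying, Z., Yu, Y., and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Annals of Statistics*, 41:1142–1165.

Liu, Y., Zhang, J., and Zhao, X. (2018). A new nonparametric screening method for ultrahigh-dimensional survival data. *Computational Statistics & Data Analysis*, 119:74–85.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283.

Milito, S. (2019). *A screening selection procedure for nonparametric regression and survival analysis*. Doctoral thesis, University of Salerno.

Song, R., Lu, W., Ma, S., and Jeng, X. J. (2014). Censored rank independence screening for high-dimensional survival data. *Biometrika*, 101:799–814.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60:901–915.

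Wang, R. and Miao, W. (2024). Extreme-based causal effect identification and inference with endogenous exposures and a light-tailed error. arXiv:2408.06211.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48:1981–2007.

Zhao, S. D. and Li, Y. (2012). Principled sure independence screening for Cox models with ultra-high-dimensional covariates. *Journal of Multivariate Analysis*, 105:397–411.
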